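# The Irreducible Region of Preference Learning on a Rating Scale: Exact Diameter and Geometrically Decaying Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

A user compares responses, without noise, through a linear function of $n\ge2$ scores in $\{0,\dots,d\}$. Even after every possible comparison has been observed, a region $V^*$ of unit preference vectors remains feasible. We determine how large this region can be.

In every dimension, its largest possible angular diameter is exactly $\arctan(1/d)$. The best worst-case angular error of an estimator lies between $\frac12\arctan\frac1d$ and $\arcsin\frac1{2d}$. The largest fraction of the $\ell_1$ ball that its cone can occupy is exactly $2^{-n}(d+1)^{-n(n-1)/2}$. Its $j$-th inner width is at most a universal constant times $(d+1)^{-j}$, and this order is attained.

Consequently, once $V^*$ is known, a dimension-free number of further comparisons with real-valued scores locates the user to within $\epsilon$. For fixed $d$ and the worst $n$, this number is $(1+o(1))\log_2^2(1/\epsilon)/(2\log_2(d+1))$ as $\epsilon\to0$. A single example, the lexicographic user, gives all the lower bounds.

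**Keywords:** Preference Learning, Feasibility Region, Irreducible Error, Lexicographic Order, Widths

## 1 | Introduction

Responses of a language model are often described by a list of ratings, such as clarity, friendliness and relevance. If the user's taste is a linear function of these ratings, each comparison of two responses gives a linear constraint on the weights. Simeone [1] builds an alignment method on this observation. His Cutting Plane Preference Learner (CPPL) intersects the constraints and returns the normalized mean of the feasible unit vectors.

Ratings take few values. In the dataset used in [1], they lie in $\{0,1,2,3\}$. Only finitely many constraints can then occur, and [1, §4.3.3] notes that a region $V^*$ of indistinguishable solutions must remain.

### Motivation

The analysis in [1] reaches discrete scores through a Gaussian approximation. The hypothesis of its Theorem 4.3 forces the target angle to be at least $64\sqrt2\,\pi/\sqrt d$, which exceeds $\pi$ for all $d<8192$. This leaves open how much of the error is due to the rating scale, and whether that part grows with the number of scores.

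### Goal

We want to find the worst-case size and shape of $V^*$ for all $n$ and $d$. These limit every possible improvement of the discrete guarantee in [1].

### Original Contribution

For noiseless linear preferences on $\{0,\dots,d\}^n$, with $n\ge2$ and $d\ge1$, we prove the following.

1. **Diameter.** The largest diameter of $V^*$ is exactly $\arctan(1/d)$ (Theorem 4.1).
2. **Irreducible error.** The minimax angular error with unlimited data is $\frac1{2d}+O(d^{-3})$, uniformly in $n$ (Theorem 4.2). As $n\to\infty$, the mean used by CPPL loses a factor of at least $2d/(d+1)$ (Corollary 2).
3. **Volume.** For weights uniform on the $\ell_1$ sphere, no ranking is more probable than a lexicographic one (Theorem 4.3).
4. **Widths.** The largest $j$-th inner width of $V^*$ is $\Theta((d+1)^{-j})$ for $1\le j<n$, with universal constants (Theorem 4.4).
5. **Residual information.** Given $V^*$, accuracy $\epsilon$ takes $O(\log^2(2/\epsilon))$ adaptive real-valued comparisons in any dimension. We find the optimal leading constant for deterministic strategies (Theorem 4.5).

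### 1.1. Outline

Chapter 2 collects tools and earlier work, and Chapter 3 sets up the problem. Chapter 4 contains the algorithm and the proofs. Chapter 5 compares the bounds with the experiments of [1], and Chapter 6 concludes.

## 2 | Related Works

We first state the results that we use without proof, and then review what was known about the problem.

### 2.1. Related Problems and Solutions

**Geometric Brascamp–Lieb inequality** (Ball [2]). Let $s_i$ be unit vectors in a Euclidean space $F$, and let $\gamma_i>0$ satisfy $\sum_i\gamma_is_is_i^\top=I_F$. Let $G$ and $g$ be standard Gaussian in $F$ and in $\mathbb R$. Then nonnegative measurable functions $f_i$ satisfy
$$\mathbb E\prod_i f_i(s_i\cdot G)^{\gamma_i}\le\prod_i\big(\mathbb Ef_i(g)\big)^{\gamma_i}.\tag{2.1}$$
This is the usual Lebesgue form with each $f_i$ multiplied by the Gaussian density.

**Perel'man–Pukhov inequality** [3, 4]. Let $P\subset\mathbb R^N$ be a convex body and $1\le j\le N$. If every $j$-dimensional ball in $P$ has radius at most $r$, then $P$ lies within distance $(j+1)r$ of an affine subspace of dimension $j-1$.

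**John's theorem** [5]. An $m$-dimensional convex body contains an ellipsoid whose dilation by $m$ about its centre contains the body.

### 2.2. State of Art Review

The closest result is the discrete guarantee of [1] described above. Partial identification with discrete regressors is familiar in econometrics, where Komarova [6] gives procedures for computing bounds on the parameters. Ge, Juba and Vorobeychik [7] show that noiseless passive comparisons may fail to identify a linear utility, while freely chosen comparisons do identify it.

In one-bit compressed sensing, Ai, Lapanowski, Plan and Vershynin [8] handle sub-Gaussian measurements up to a residual error of order $\|v^*\|_\infty^{1/4}$. That bound is uninformative near the coordinate axes, where our extremal region lies. Dirksen and Mendelson [9] remove the residual error by adding random thresholds, which are not available here.

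For $d=1$, our regions in the positive orthant correspond to representable comparative probability orders, also called coherent Boolean term orders. Their number, facets and adjacencies are studied in [10, 11]. We know of no earlier determination of their largest diameter, volume or widths in general dimension, even for $d=1$.

Several ideas in our proofs are borrowed:

- Theorem 4.2 uses Jung's argument, and the averaging over signs that shows the identity $\ell_1\to\ell_2$ to be 2-summing.
- Theorem 4.3 uses the greedy basis of a matroid.
- Lemma 3 is a robust form of Odlyzko's bound on the cube vertices in a subspace [12]. It combines Fourier analysis with (2.1), as Rudelson and Vershynin do [13].
- The pigeonhole step in Theorem 4.4 follows the Erdős–Moser second-moment argument for subset sums [14].

## 3 | Problem Formulation and Methods

This chapter defines $V^*$ and the quantities that measure it. Throughout, $n\ge2$, $d\ge1$, and $\|\cdot\|$ is the Euclidean norm. We write
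$$q=d+1,\qquad \theta_d=\arctan(1/d),\qquad \mathcal X=\{-d,\dots,d\}^n.$$

### 3.1. Interaction Protocol

Two responses have contexts $c_1,c_2\in\{0,\dots,d\}^n$. The learner sees the contexts and the user's choice, and eventually returns a unit vector $\hat v$. The possible differences $x=c_1-c_2$ form the set $\mathcal X$.

### 3.2. Offline Feasibility Problem

The hyperplanes $x^\perp$, for $x\in\mathcal X\setminus\{0\}$, cut $\mathbb R^n$ into open cones. We call their closures **cells**. The interior points of a cell $K$ all rank the contexts in the same way. Let $V(K)$ be the set of unit vectors in $K$. The **irreducible region** is $V^*=V(K)$ for the cell $K$ containing the user's vector $v^*$.

**Definition 1.** Let $K$ be a cell and $1\le j\le n-1$.

- The *radius* is $R(K)=\min_{\|\omega\|=1}\max_{v\in V(K)}\angle(\omega,v)$.
- The *volume* is $\mu(K)=2^{-n}\int_Ke^{-\|v\|_1}dv$, the fraction of the $\ell_1$ ball that lies in $K$.
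- The *inner (Bernstein) width* $b_j(K)$ is the supremum of all $\rho$ such that $K\supset\{y\in W:\|y-u\|\le\rho\}$ for some $(j+1)$-dimensional subspace $W$ and some unit vector $u\in W$.
- The *outer (Kolmogorov) width* is $w_j(K)=\min_E\max_{v\in V(K)}\operatorname{dist}(v,E)$, where $E$ ranges over the $j$-dimensional subspaces.

Signed permutations of the coordinates preserve $\mathcal X$ and all these quantities. We may therefore assume that a cell is **sorted**, meaning that its interior points satisfy $v_1>\dots>v_n>0$.

### 3.3. Model Assumptions

**Assumption 1 (Noiseless linear user).** There is a unit vector $v^*$ such that the label of a comparison with difference $x$ is $\mathbb 1\{x\cdot v^*<0\}$.

**Assumption 2 (No ties).** We have $x\cdot v^*\ne0$ for all $x\in\mathcal X\setminus\{0\}$.

The second assumption only makes the cell unique. With ties, the labels of $x$ and $-x$ together still give the sign of $x\cdot v^*$. The vectors consistent with all labels then lie in a face of a cell, so our upper bounds remain valid.

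## 4 | Proposed Algorithm and Analysis

We present the algorithm and the extremal example first. We then treat the diameter, radius, volume and widths, and finally analyse the algorithm.

### 4.1. Proposed Algorithm

Put $\rho_j=1800(j+1)q^{-j}$. A *real-valued comparison* returns $\mathbb 1\{x\cdot v^*<0\}$ for a vector $x\in\mathbb R^n$ chosen by the learner. Such comparisons are available, for example, if the user compares lotteries over contexts by their expected scores.

**Algorithm 4.1 (Centre and Refine).** The input is the cell $K$ of $v^*$ and an accuracy $\epsilon\in(0,1)$.

1. Find the centre $\omega\in V(K)$ of the smallest spherical cap containing $V(K)$. If real-valued comparisons are unavailable, return $\omega$.
2. Form $P=\{z\in\omega^\perp:\omega+z\in K\}$.
3. Take the least $m\ge0$ such that $\rho_{m+1}\le\epsilon/2$ or $m=n-1$. Find an $m$-dimensional affine subspace $A\subset\omega^\perp$ within distance $\epsilon/2$ of every point of $P$.
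4. Project $P$ onto $A$. Let $f_1,\dots,f_m$ be unit vectors along the axes of a John ellipsoid of the projection, longest axis first.
5. Write $z^*=v^*/(\omega\cdot v^*)-\omega$. For each $j\le m$, use bisection with the differences $f_j-t\omega$ to find $f_j\cdot z^*$ to within $\epsilon/(2\sqrt m)$.
6. Let $\hat z\in A$ have these estimated coordinates, and return $(\omega+\hat z)/\|\omega+\hat z\|$.

We count comparisons only, and make no claim about running time.

### 4.2. The Lexicographic Cell

Define $g_i(v)=v_i-d\sum_{l>i}v_l$ and $\Lambda=\{v:g_i(v)\ge0\text{ for all }i\}$.

**Lemma 1.** *The cone $\Lambda$ is a cell. Its edges are spanned by $r_1=e_1$ and*
$$r_{j+1}=\Big(1,q^{-1},\dots,q^{-(j-1)},\frac{q^{-(j-1)}}d,0,\dots,0\Big),\qquad 1\le j\le n-1.$$
*Moreover, every $v\in\mathbb R^n$ satisfies*
$$\sum_iv_i=\sum_iq^{i-1}g_i(v).\tag{4.1}$$

*Proof.* If all $g_i(v)>0$ and $x\in\mathcal X\setminus\{0\}$, then $x\cdot v$ has the sign of the first nonzero entry of $x$. Each $g_i$ is itself given by a vector of $\mathcal X$. Hence $\Lambda$ is a cell.

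The $g_i$ form a triangular system with unit diagonal. Using $g_i(v)-g_{i+1}(v)=v_i-qv_{i+1}$, one checks that $g_i(r_l)=0$ for $i\ne l$ and $g_l(r_l)>0$. This identifies the edges.

The sums $S_i=\sum_{l\ge i}v_l$ satisfy $S_i=g_i(v)+qS_{i+1}$, which gives (4.1). □

### 4.3. Diameter

#### 2d Case

In the plane, the sorted cells are bounded by rays whose slopes are consecutive Farey fractions of order $d$. The widest lies between the slopes $0$ and $1/d$. In dimension $n$, applying this to each ratio $v_i/v_1$ separately gives only $O(\sqrt n/d)$.

#### Generalization

The next lemma finds a reference coordinate for which the errors in all the ratios add up to at most $1/d$.

**Lemma 2 (Median coordinate).** *Let $u,v$ have positive coordinates and satisfy $(x\cdot u)(x\cdot v)\ge0$ for all $x\in\mathcal X$. Then some index $m$ satisfies*
$$d\sum_i|u_iv_m-u_mv_i|\le u_mv_m,\qquad\text{that is,}\qquad\Big\|\frac u{u_m}-\frac v{v_m}\Big\|_1\le\frac1d.\tag{4.2}$$

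*Proof.* Put $a_i=(u_i,v_i)\in\mathbb R^2$. Relabel the coordinates so that $v_i/u_i$ is nondecreasing. Then $\det(a_i,a_l)\ge0$ for $i<l$.

Move $x$ from $(-d,\dots,-d)$ to $(d,\dots,d)$ by unit steps, first raising $x_1$ all the way, then $x_2$, and so on. By hypothesis, the point $\sum_ix_ia_i$ always lies in the closed negative or the closed positive quadrant. It starts in the first and ends in the second. So some step goes from a point $y\le0$ to a point $y+a_m\ge0$, with inequalities taken coordinatewise.

Both $y_1v_m$ and $y_2u_m$ then lie in $[-u_mv_m,0]$, so $\det(y,a_m)\le u_mv_m$. On the other hand,
$$y=d\sum_{i<m}a_i+x_ma_m-d\sum_{i>m}a_i,$$
and therefore $\det(y,a_m)=d\sum_i|\det(a_i,a_m)|$. □

**Theorem 4.1 (Exact diameter).** *Any two vectors $u,v$ in the same cell satisfy*
$$d\sum_{i<l}|u_iv_l-u_lv_i|\le u\cdot v.\tag{4.3}$$
*The largest angular diameter of a cell is exactly $\theta_d$, and $\Lambda$ attains it.*

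*Proof.* By symmetry and continuity, we may take interior points of a sorted cell. Lemma 2 bounds the contribution of the pairs containing $m$ to the left side by $u_mv_m$. Delete coordinate $m$. The shorter vectors still satisfy the hypothesis of Lemma 2, so we can repeat until one coordinate remains. Summing the bounds gives (4.3).

For unit vectors, Lagrange's identity gives
$$\sin\angle(u,v)=\Big(\sum_{i<l}(u_iv_l-u_lv_i)^2\Big)^{1/2}\le\frac{\cos\angle(u,v)}d.$$
Hence $\angle(u,v)\le\theta_d$. Equality holds for the edges $r_1=e_1$ and $r_2=e_1+e_2/d$ of $\Lambda$. □

### 4.4. Irreducible Error

A high-dimensional set can have radius about $1/\sqrt2$ times its diameter. The next theorem shows that no cell has radius much above $\theta_d/2$.

**Theorem 4.2 (Radius).** *For all $n\ge2$ and $d\ge1$,*
$$\frac12\arctan\frac1d\le\max_KR(K)\le\arcsin\frac1{2d}.$$

*Proof.* The lower bound follows from the diameter of $\Lambda$. For the upper bound, let $K$ be sorted. By continuity it is enough to cover its interior. The sign of $v_1-\sum_{i\ge2}v_i$ is constant there, which gives two cases.

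*Case 1: $v_1>\sum_{i\ge2}v_i$.* Write $\bar v=v/v_1$ and let $\sigma\in\{0\}\times\{\pm1\}^{n-1}$. The number $d\sigma\cdot\bar v$ lies in $(-d,d)$. It never equals an integer $s$, because $d\sigma-se_1\in\mathcal X\setminus\{0\}$. By connectedness, it stays between the same two consecutive integers as $v$ varies. So there is a number $\eta(\sigma)$, independent of $v$, with
$$|\sigma\cdot\bar v-\eta(\sigma)|\le\frac1{2d}.$$

Take $\sigma$ uniform and put $z=e_1+\mathbb E[\eta(\sigma)\sigma]$. Then
$$\bar v-z=\mathbb E\big[(\sigma\cdot\bar v-\eta(\sigma))\,\sigma\big].$$
The random variables $\sigma_2,\dots,\sigma_n$ are orthonormal, so Bessel's inequality gives $\|\bar v-z\|\le1/(2d)$. Since $\|\bar v\|\ge1$, we get $\angle(v,z)\le\arcsin\frac1{2d}$.

*Case 2: $v_1<\sum_{i\ge2}v_i$.* We show that interior unit vectors $u,v$ satisfy
$$\|u-v\|^2\le\frac1{2d^2}.\tag{4.4}$$
Take $m$ from Lemma 2, and put $y=u/u_m$ and $y'=v/v_m$. The identity $\|y-y'\|^2=(\|y\|-\|y'\|)^2+\|y\|\|y'\|\|u-v\|^2$ gives
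$$\|u-v\|^2\le\frac{\|y-y'\|^2}{\|y\|\|y'\|}.\tag{4.5}$$
If $m\ge2$, then $\|y\|,\|y'\|\ge\sqrt2$, and (4.4) follows from (4.2).

Let $m=1$ and $\kappa=d\|y-y'\|_\infty$. We claim that $y_2\ge\kappa$. Suppose instead that $y_2<\kappa$. Choose $j\ge2$ with $d|y'_j-y_j|=\kappa$, and signs $\sigma_i\in\{\pm1\}$ with $\sigma_i(y'_i-y_i)\ge0$. Consider the integer vectors $x$ with
$$x_1=0,\qquad x_j=d\sigma_j,\qquad0\le\sigma_ix_i\le d\quad(i\ne1,j).$$
Each satisfies $x\cdot y'\ge x\cdot y+\kappa$. The open interval $I_x=(x\cdot y,\,x\cdot y+\kappa)$ contains no integer $s\in[-d,d]$, since otherwise $x-se_1$ would separate $y$ from $y'$.

Changing a free coordinate $x_i$ by one shifts $I_x$ by $y_i\le y_2<\kappa$. The union of the $I_x$ is therefore an open interval, and its length is
$$\kappa+d\sum_{i\ne1,j}y_i>\sum_{i\ge2}y_i>1.$$
It meets $[-d,d]$, because for $x=d\sigma_je_j$ both $x\cdot y$ and $x\cdot y'$ lie in $(-d,d)$. An open interval of length greater than one that meets $[-d,d]$ contains an integer of $[-d,d]$. This contradiction proves the claim.

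By symmetry, $y'_2\ge\kappa$ as well. Thus $\|y\|\|y'\|\ge1+\kappa^2\ge2\kappa$, while
$$\|y-y'\|^2\le\|y-y'\|_1\|y-y'\|_\infty\le\kappa/d^2.$$
Now (4.5) gives (4.4).

By (4.4), all $u,v\in V(K)$ satisfy $u\cdot v\ge1-\frac1{4d^2}$. Let $z$ be the point of least norm in the convex hull of $V(K)$. Averaging gives $\|z\|^2\ge1-\frac1{4d^2}$, and minimality gives $v\cdot z\ge\|z\|^2$ for all $v\in V(K)$. Hence $\cos\angle(v,z)\ge\|z\|$, and so $\angle(v,z)\le\arcsin\frac1{2d}$. □

**Corollary 1.** *Fix $0<\delta\le1/2$, and consider the goal $\mathbb P(\|\hat v-v^*\|<\epsilon)>1-\delta$ for all $v^*$.*

1. *If $\epsilon<2\sin(\theta_d/4)$, no learner achieves it from any number of comparisons on the grid, even adaptive ones.*
2. *If $\epsilon>2\sin(\frac12\arcsin\frac1{2d})$, finitely many i.i.d. comparisons suffice, provided that every difference in $\mathcal X$ has positive probability.*

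*Proof.* For (1), choose two interior unit vectors of $\Lambda$ at an angle greater than $4\arcsin(\epsilon/2)$. They produce the same labels, and no unit vector is within $\epsilon$ of both. For (2), a large enough sample contains every difference with probability above $1-\delta$. Step 1 of Algorithm 4.1 then applies. □

Section 4.1 of [1] motivates the mean of the feasible vectors as the choice with the smallest worst-case error. This is correct for an arc of the circle. For $d\ge2$ it fails in high dimension.

**Corollary 2 (The mean is not minimax).** *Let $\hat v_n$ be the normalized mean of the uniform distribution on $V(\Lambda)$. For fixed $d$,*
$$\lim_{n\to\infty}\angle(\hat v_n,e_1)=\arcsin\frac1{d+1}\ge\frac{2d}{d+1}\arcsin\frac1{2d}.$$
*Since $e_1\in\Lambda$, the worst-case angular error of CPPL with all comparisons observed is asymptotically at least this limit.*

*Proof.* Let $\hat r_i=r_i/\|r_i\|$, and let $G=\sum_it_i\hat r_i$ be a standard Gaussian vector conditioned to lie in $\Lambda$. The vector $t\in\mathbb R_+^n$ has density proportional to $e^{-\|G\|^2/2}$. Integration by parts in $t_i$ gives $\mathbb E[t_i\,\hat r_i\cdot G]=1$.

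By Theorem 4.1, $\|G\|/\sqrt2\le\hat r_i\cdot G\le\|G\|$. Hence $\gamma_i=\mathbb E[t_i\|G\|]$ lies in $[1,\sqrt2]$. The direction of $G$ is uniform on $V(\Lambda)$ and independent of $\|G\|$. So $\hat v_n$ is a positive multiple of $\mathbb E[\|G\|G]=\sum_{i\le n}\gamma_i\hat r_i$.

In $\ell_2$, the vectors $\hat r_i$ converge to $\sqrt{1-q^{-2}}\,(1,q^{-1},q^{-2},\dots)$. Their averages with weights in $[1,\sqrt2]$ have the same limit, whose angle with $e_1$ is $\arcsin(1/q)$. The stated inequality follows from the convexity of $\arcsin$ on $[0,1]$. □

### 4.5. Volume

**Theorem 4.3 (The most probable ranking).** *Every cell satisfies*
$$\mu(K)\le2^{-n}q^{-n(n-1)/2},$$
*with equality for $\Lambda$.*

*Proof.* For $\Lambda$, use the $g_i$ as coordinates. The Jacobian is one, and (4.1) gives the stated value.

Now let $K$ be sorted. Put $\ell(v)=\sum_iv_i$ and $J=\int_Ke^{-\ell}$. Let $u$ be the mean of the density $e^{-\ell}/J$ on $K$. It is an interior point of $K$.

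List the $q^n$ contexts in increasing order of $c\cdot u$. Call the differences of consecutive contexts *steps*, counted with multiplicity. Each step $x$ lies in $\mathcal X$ and has $x\cdot u>0$, so $x\cdot v\ge0$ on all of $K$. The values $x\cdot u$ of the steps add up to $d\,\ell(u)$.

A subspace $H$ of dimension $i-1$ has a complement spanned by $n-i+1$ coordinate vectors. The grid therefore meets at least $q^{n-i+1}$ cosets of $H$, and at least $q^{n-i+1}-1$ steps lie outside $H$.

For $i=1,\dots,n$, choose a step $y_i\notin\operatorname{span}(y_1,\dots,y_{i-1})$ with the smallest value $\lambda_i=y_i\cdot u$. The $\lambda_i$ are nondecreasing, and at least $q^{n-i+1}-1$ steps have value at least $\lambda_i$. With $\lambda_0=0$, this gives
$$d\,\ell(u)\ge\sum_{i=1}^n(\lambda_i-\lambda_{i-1})(q^{n-i+1}-1)=d\sum_{i=1}^nq^{n-i}\lambda_i.$$

Thus the linear form $\ell'(v)=\sum_iq^{n-i}\,y_i\cdot v$ satisfies $\ell'(u)\le\ell(u)$. By Jensen's inequality,
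$$\frac1J\int_Ke^{-\ell'}=\frac1J\int_Ke^{\ell-\ell'}e^{-\ell}\ge e^{\ell(u)-\ell'(u)}\ge1.$$
The cell $K$ lies in the cone $\{v:y_i\cdot v\ge0\text{ for all }i\}$, and $\det(y_1,\dots,y_n)$ is a nonzero integer. Therefore
$$J\le\int_Ke^{-\ell'}\le\frac{\prod_iq^{-(n-i)}}{|\det(y_1,\dots,y_n)|}\le q^{-n(n-1)/2}.\qquad\square$$

### 4.6. Widths

To bound a width, we need two contexts that are almost tied but stay apart after projection onto a given subspace. The next lemma supplies enough separated contexts. Its constant does not grow with the dimension of the subspace, and this is what yields the exact base $q$. We write $\Pi_W$ for the orthogonal projection onto $W$.

**Lemma 3 (Small balls).** *Let $C$ be uniform on $\{0,\dots,d\}^n$, and let $W$ be a subspace of dimension $h$. For every $t\in W$,*
$$\mathbb P\big(\|\Pi_WC-t\|\le\tfrac1{50}\big)\le2q^{-h}.$$

*Proof.* Put $\alpha=1/25$ and $a_i=\Pi_We_i$.

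*Step 1: long vectors.* As long as some $a_i$ is at distance greater than $\alpha$ from the span of the vectors already chosen, choose it and call its index a pivot. Let $F$ be the orthogonal complement in $W$ of the final span. There are $h-\dim F$ pivots. The numbers $\beta_i=\|\Pi_Fe_i\|$ are at most $\alpha$, and they vanish at the pivots.

A nonzero integer combination of the chosen vectors has norm greater than $\alpha$, as one sees from the last vector with a nonzero coefficient. Fix the non-pivot coordinates of $C$. Then at most one value of the pivot coordinates gives $\|\Pi_WC-t\|\le\alpha/2$. None does unless $\|\Pi_F(C-t)\|\le\alpha/2$, and this event depends only on the non-pivot coordinates. It therefore suffices to prove
$$\mathbb P\big(\|\Pi_F(C-t)\|\le\alpha/2\big)\le2q^{-\dim F}.\tag{4.6}$$
We may assume that $F\ne\{0\}$.

*Step 2: a one-dimensional estimate.* Let $\phi$ be the characteristic function of $C_1$, so that $|\phi(s)|=|\sin(qs/2)|/|q\sin(s/2)|$. We have $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$, and $\mathbb E(C_1-C_2)^2=(q^2-1)/6\ge q^2/8$. For $|s|\le\pi/q$, it follows that
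$$|\phi(s)|^2=\mathbb E\cos\big(s(C_1-C_2)\big)\le e^{-q^2s^2/(4\pi^2)}.$$
For $\pi/q\le|s|\le\pi$, we have $|\phi(s)|\le1/(q\sin\frac\pi{2q})\le2^{-1/2}$. Parseval's identity gives $\int_{-\pi}^\pi|\phi|^2=2\pi/q$. Hence, for $\nu\ge2$,
$$\int_{-\pi}^\pi|\phi|^\nu\le\frac{2\pi}q\Big(\sqrt{2\pi/\nu}+2^{1-\nu/2}\Big)\le\frac{25}{q\sqrt\nu},$$
where we used $2^{1-\nu/2}\le\sqrt{2/\nu}$.

Let $g$ be standard Gaussian and $0<\tau\le1$. The density of $\tau g$ modulo $2\pi$ is at most $\frac2{\tau\sqrt{2\pi}}+\frac1{2\pi}\le\frac1\tau$. To see this, bound the two central terms of the periodized density by the maximum, and the others by the integral. Taking $\tau=\beta/\alpha$ and $\nu=\beta^{-2}$, we obtain
$$\mathbb E\,|\phi(\beta g/\alpha)|^{1/\beta^2}\le\frac\alpha\beta\cdot\frac{25\beta}q=\frac1q\qquad(0<\beta\le\alpha).\tag{4.7}$$

*Step 3: short vectors.* Discard the indices with $\beta_i=0$, and write $\Pi_Fe_i=\beta_is_i$ with $\|s_i\|=1$. Then $\sum_i\beta_i^2s_is_i^\top=I_F$ and $\sum_i\beta_i^2=\dim F$.

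Let $G$ be standard Gaussian in $F$. The function $y\mapsto e^{-\|y\|^2/(2\alpha^2)}$ on $F$ is the characteristic function of $G/\alpha$. The probability in (4.6) is thus at most
$$e^{1/8}\,\mathbb Ee^{-\|\Pi_F(C-t)\|^2/(2\alpha^2)}\le e^{1/8}\,\mathbb E\prod_i\big|\phi(\beta_i\,s_i\cdot G/\alpha)\big|.$$
By (2.1) with $\gamma_i=\beta_i^2$, and by (4.7), the right side is at most $e^{1/8}\prod_iq^{-\beta_i^2}\le2q^{-\dim F}$. □

**Theorem 4.4 (Geometric decay of the widths).** *For $1\le j\le n-1$,*
$$\tfrac14q^{-j}\le b_j(\Lambda)\le\max_Kb_j(K)\le300\,q^{-j},$$
$$\tfrac15q^{-j}\le w_j(\Lambda)\le\max_Kw_j(K)\le1800(j+1)\,q^{-j}.$$

*Proof. Upper bound on $b_j$.* Let $W$, $u$ and $\rho$ be as in Definition 1, and let $C$ be as in Lemma 3. The variance of $u\cdot C$ is less than $q^2/12$. By Chebyshev's inequality, at least two thirds of the contexts have $u\cdot c$ in one interval of length $q$.

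Among these contexts, take a maximal set $T$ whose projections onto $W$ are pairwise more than $1/50$ apart. Maximality and Lemma 3 give $|T|\cdot2q^{-(j+1)}\ge2/3$. So $|T|\ge q^{j+1}/3$, and in particular $|T|\ge2$. Two elements of $T$ therefore have a difference $x\in\mathcal X$ with
$$|x\cdot u|\le\frac q{|T|-1}\le\frac{2q}{|T|}\le6q^{-j},\qquad\|\Pi_Wx\|>\frac1{50}.$$
The form $v\mapsto x\cdot v$ does not change sign on $K$, so $\rho\|\Pi_Wx\|\le|x\cdot u|$. Hence $\rho\le300q^{-j}$.

*Upper bound on $w_j$.* Take any $\omega\in V(K)$ and put $P=\{z\in\omega^\perp:\omega+z\in K\}$. By Theorem 4.1, $P$ is a convex body in the unit ball of $\omega^\perp$, and $V(K)$ consists of the normalized points of $\omega+P$.

Suppose that $P$ contains a $j$-dimensional ball with centre $z_0$ and radius $r\le1$, parallel to a subspace $F$. Put $u=\omega+z_0$ and $W=\operatorname{span}(u,F)$, so that $\|u\|\le\sqrt2$. Any $y\in W$ with $\|y\|\le r/4$ can be written as $y=su+f$, where $s=\omega\cdot y$ and $f\in F$. Then $|s|\le1/4$ and $\|f\|\le(1+\sqrt2)r/4\le(1+s)r$. So
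$$u+y=(1+s)\Big(u+\frac f{1+s}\Big)\in K.$$
Normalizing $u$ gives $b_j(K)\ge r/(4\sqrt2)$, and hence $r\le1800q^{-j}$. By the Perel'man–Pukhov inequality,
$$P\text{ lies within distance }\rho_j\text{ of an affine subspace }A_j\subset\omega^\perp\text{ of dimension }j-1.\tag{4.8}$$
Points of $\omega+P$ have norm at least one. Thus $V(K)$ lies within $\rho_j$ of the $j$-dimensional subspace spanned by $\omega+A_j$.

*Lower bounds.* Let $W=\operatorname{span}(e_1,\dots,e_{j+1})$. On $W$, the form $g_{j+1-s}$ has norm $\sqrt{1+d^2s}\le1+ds$, for $0\le s\le j$. Choose $u\in W$ with $g_{j+1-s}(u)=1+ds$ for these $s$. The ball of radius one in $W$ about $u$ lies in $\Lambda$. By (4.1),
$$\|u\|\le\|u\|_1\le q^j\sum_{s\ge0}(1+ds)q^{-s}=\frac{2q}d\,q^j\le4q^j.$$
After normalizing $u$, the cell contains the ball of radius $\rho=q^{-j}/4$ in $W$ about $u$.

Finally, let $E$ be a $j$-dimensional subspace. Choose a unit vector $z\in W\cap E^\perp$ with $z\cdot u\ge0$. The point $u+\rho z\in\Lambda$ has norm at most $5/4$ and distance at least $\rho$ from $E$. Hence $w_j(\Lambda)\ge q^{-j}/5$. □

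### 4.7. Residual Comparison Complexity

Let $Q(n,d,\epsilon)$ be the least number of adaptive real-valued comparisons with which a deterministic learner, given $V^*$, can guarantee $\|\hat v-v^*\|\le\epsilon$ for every $v^*$. Without $V^*$, a covering argument shows that order $n\log(1/\epsilon)$ comparisons are needed for small $\epsilon$.

**Theorem 4.5.** *Let $0<\epsilon<1$ and $L=\log_q(1/\epsilon)$. With a universal implied constant,*
$$Q(n,d,\epsilon)=\log_2q\,\sum_{j=1}^{n-1}(L-j)_++O\big((L+1)\log(L+2)\big).$$
*Algorithm 4.1 achieves this bound, and arbitrary yes/no questions cannot improve it. In particular, for fixed $d$ and $\epsilon\to0$,*
$$\sup_nQ(n,d,\epsilon)=(1+o(1))\,\frac{\log_2^2(1/\epsilon)}{2\log_2(d+1)}.$$

*Proof. Upper bound.* The subspace $A$ in Step 3 exists by (4.8), or equals $\omega^\perp$ if $m=n-1$. Since $\rho_j\le5400\,q^{-j/2}$, we have $m=O(L+1)$.

Let $\alpha_1\ge\dots\ge\alpha_m$ be the semi-axes of the John ellipsoid. The projection of $P$ contains a $j$-dimensional ball of radius $\alpha_j$. By (4.8), it also lies within $\rho_j$ of an affine subspace of dimension at most $j-1$. Hence $\alpha_j\le\rho_j$. By John's theorem, $f_j\cdot z^*$ lies in a known interval of length at most $2m\rho_j$.

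Since $(f_j-t\omega)\cdot(\omega+z^*)=f_j\cdot z^*-t$, each comparison can halve this interval. To reach length $\epsilon/\sqrt m$, it suffices to make
$$\Big\lceil\Big(\log_2\frac{2m^{3/2}\rho_j}\epsilon\Big)_+\Big\rceil\le(L-j)_+\log_2q+O(\log(m+2))$$
comparisons. Summing over $j\le m$ gives the stated count.

The point $\hat z$ is within $\epsilon/2$ of the projection of $z^*$ onto $A$, so $\|\hat z-z^*\|\le\epsilon$. Normalization is 1-Lipschitz on vectors of norm at least one. Hence $\|\hat v-v^*\|\le\epsilon$.

*Lower bound.* Let $h=\min(n-1,\lfloor L\rfloor)$. If $h=0$, the sum vanishes and there is nothing to prove. A strategy with $Q$ yes/no questions divides the interior unit vectors of $\Lambda$ into at most $2^Q$ sets of diameter at most $2\epsilon$.

For $u,v\in V(\Lambda)$, the vectors $\bar u=u/u_1$ and $\bar v=v/v_1$ have norm at most $\sqrt2$, by Theorem 4.1. Keeping only the terms with index $1$ in Lagrange's identity gives
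$$\|\bar u-\bar v\|\le\|\bar u\|\|\bar v\|\sin\angle(u,v)\le2\|u-v\|.$$
The image of $V(\Lambda)$ under $v\mapsto(\bar v_2,\dots,\bar v_{h+1})$ is therefore covered by $2^Q$ closed cubes of side $4\epsilon$.

This image contains the simplex spanned by the images of $r_1,\dots,r_{h+1}$. The volume of that simplex is
$$\frac1{h!}\prod_{j=1}^h\frac1{dq^{j-1}}\ge\frac1{h!}\prod_{j=1}^hq^{-j}.$$
It follows that $Q\ge\log_2q\sum_{j\le h}(L-j)-\log_2(4^hh!)$, as required.

The last statement follows from $\sum_{j\ge1}(L-j)_+=L^2/2+O(L)$. □

## 5 | Numerical Results

We ran no new experiments. Table 5.1 evaluates the bounds for some common rating scales.

| Scale | Largest diameter, every $n$ | Minimax error, every $n$ | Worst-case CPPL error, $n\to\infty$ |
|---|---|---|---|
| $d=1$ | $45^\circ$ | $22.5^\circ$ to $30^\circ$ | at least $30^\circ$ |
| $d=3$ | $18.43^\circ$ | $9.22^\circ$ to $9.59^\circ$ | at least $14.48^\circ$ |
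| $d=4$ | $14.04^\circ$ | $7.02^\circ$ to $7.18^\circ$ | at least $11.54^\circ$ |
| $d=9$ | $6.34^\circ$ | $3.17^\circ$ to $3.18^\circ$ | at least $5.74^\circ$ |

*Table 5.1: Angles after all comparisons have been observed, rounded.*

For the scale $d=3$ used in [1], the smallest Euclidean error that can be guaranteed lies between $0.160$ and $0.168$. This holds equally for 2, 7 or 20 scores.

The extremal cell already appears in those experiments. Figure 5.6(a) of [1] ends with 5% of the circle feasible and the estimate $(0.16,0.99)$. These values match $\theta_3/(2\pi)\approx5.1\%$ and the midpoint of a lexicographic arc. By contrast, the errors $0.37$ and $0.38$ in Table 5.3 of [1] exceed $2\sin(\theta_3/2)\approx0.32$, so the rating scale alone cannot explain them.

## 6 | Conclusions

For a noiseless linear user, the discrete guarantee of [1] can be improved from order $1/\sqrt d$ to $\frac1{2d}+O(d^{-3})$ in every dimension, given enough data, and no further. The remaining uncertainty is concentrated in a few directions, because the worst-case widths of $V^*$ decay like $(d+1)^{-j}$. The lexicographic cell is exactly extremal for diameter and $\ell_1$ volume, and extremal up to a universal constant for every inner width.

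These results describe the limit of unlimited data. They do not say how quickly random comparisons approach it.

### 6.1. Future Works

Two gaps remain. The bounds on the radius differ by $O(d^{-3})$, and the bounds on the outer widths differ by a factor of order $j$. We also do not know whether $\Lambda$ has the largest volume when weights are uniform on the Euclidean sphere.

## Bibliography

[1] M. Simeone. *A Theory-Driven Approach to Large Language Models Alignment with Human Feedback.* Master's thesis, Politecnico di Milano, academic year 2023–24.

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

[3] G. Ya. Perel'man. On the $k$-radii of a convex body. *Siberian Mathematical Journal*, 28, 1987.

[4] S. V. Pukhov. Inequalities between the Kolmogorov and the Bernstein diameters in a Hilbert space. *Mathematical Notes*, 25, 1979.

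[5] F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

[6] T. Komarova. Binary choice models with discrete regressors: identification and misspecification. *Journal of Econometrics*, 177, 2013.

[7] L. Ge, B. Juba, and Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

[8] A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications*, 441, 2014.

[9] S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society*, 23, 2021.

[10] D. Maclagan. Boolean term orders and the root system $B_n$. *Order*, 15, 1999.

[11] M. Conder, D. Searles, and A. Slinko. Comparative probability orders and the flip relation. In *Proceedings of ISIPTA*, 2007.

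[12] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A*, 47, 1988.

[13] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

[14] N. Alon and J. H. Spencer. *The Probabilistic Method*, Section 4.6. Wiley, 4th edition, 2016.
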